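# Embedding Dimension of Neural Codes Whose Nerve Is a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural code records how the firing regions of a set of neurons overlap. Ahmed *et al.* showed that if the nerve of the maximal codewords is a graph $G$, then the code is convex exactly when it has no local obstructions. We ask how many dimensions a realization by convex open sets then requires. For minimal codes the answer is a graph invariant $\operatorname{odim}(G)$, and the other convex codes with nerve $G$ need at most one more dimension. For $d\ge3$ and $G$ of maximum degree at most $d+1$, we prove that $\operatorname{odim}(G)\le d$ if and only if every nonempty set of vertices of degree $d+1$ has at least $d+1$ outside neighbors. In particular, a $k$-regular nerve with $k\ge3$ has dimension exactly $k$, and Jeffs' code $\mathcal T_n$ has dimension $n-1$ for $n\ge4$. For graphs that are planar or exclude a fixed minor, with arbitrary degrees, $\operatorname{odim}(G)$ is within a constant factor of the largest size of an intersection of two closed neighborhoods. Finally, deciding whether $\operatorname{odim}(G)\le2$ is $\exists\mathbb R$-hard for planar graphs of maximum degree four.

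**Keywords:** Neural code, nerve, convex, embedding dimension, sunflower

**MSC Codes:** 05C62, 52A20, 52A35, 92C20

## 1. Introduction

A place cell fires when an animal enters a particular region of its surroundings, and these regions are usually modeled by convex open sets. The sets of cells that fire together form a *neural code*. One can ask whether a given code arises from convex open sets at all and, if it does, what it reveals about the dimension of the surrounding space.

Ahmed *et al.* [1] approached the first question by sorting codes according to the *nerve* of their maximal codewords. One of their results allows any number of maximal codewords: when the nerve is a graph, local obstructions are the only obstructions to convexity. The realizations drawn in [1] all lie in a line or a plane, which suggests sorting codes by their nerves for the second question too.

**Question 1.1.** If the nerve of a convex code is a graph $G$, which features of $G$ govern the dimension needed to realize the code?

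For a convex code of this kind with $m$ maximal codewords, a theorem of Cruz *et al.* gives the upper bound $\max\{2,m-1\}$ [2, Theorem 1.2]. Lower bounds come from Jeffs' sunflower theorem [4], which extends a lemma of Lienkaemper *et al.* [9]. The closest earlier work is [5, Section 8]. There Jeffs studied codes $\mathcal T_n$, whose nerves are the graphs $K_{2,n}$, and left their exact dimension open. Graphs also arise from codes in which each *codeword* has at most two neurons, and those codes never need more than three dimensions when convex [6]. In our setting, each *neuron* lies in at most two maximal codewords, and the dimension is unbounded.

Our answers concern the dimension $\operatorname{odim}(G)$ of the minimal codes with nerve $G$, and are collected in Table 1. Here $\operatorname{cn}(G)$ is the largest value of $|N[u]\cap N[v]|$ over distinct vertices $u,v$, where $N[v]=N(v)\cup\{v\}$ consists of $v$ and its neighbors.

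| Nerve $G$ | Dimension | Result |
|---|---|---|
| Maximum degree $\le d+1$, with $d\ge3$ | $\operatorname{odim}\le d\iff$ a connectivity condition | Theorem 3.1 |
| $k$-regular, $k\ge3$ | $\operatorname{odim}=k$ | Corollary 3.2 |
| $K_{a,b}$, with $2\le a\le b$ and $b\ge4$ | $\operatorname{odim}=\max\{a,b-1\}$ | Corollary 3.2 |
| Planar, with at least one edge | $\operatorname{cn}-1\le\operatorname{odim}\le40\operatorname{cn}$ | Theorem 3.3 |
| Planar, maximum degree $4$ | Deciding $\operatorname{odim}\le2$ is $\exists\mathbb R$-hard | Theorem 3.4 |

*Table 1. Main results.*

Section 2 translates the problem into one about graphs and recalls the geometry of sunflowers. Section 3 states and proves the results, and Section 4 discusses what remains open.

## 2. Preliminaries

All graphs are finite and simple. We view a graph $G=(V,E)$ as a simplicial complex, whose nonempty *faces* are its vertices and edges.

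### 2.1. Neural codes

A *code* is a collection $\mathcal C$ of subsets of $[n]$, called *codewords*, with $\varnothing\in\mathcal C$. Sets $U_1,\dots,U_n\subseteq\mathbb R^d$ *realize* $\mathcal C$ if the codewords are exactly the sets $\{i:p\in U_i\}$ for $p\in\mathbb R^d$. The code is *convex* if it has a realization by convex open sets. The least such $d$ is its *embedding dimension*.

Let $F_v$, for $v\in V$, be the maximal codewords, and write $F_S=\bigcap_{v\in S}F_v$. The nonempty faces of the *nerve* are the sets $S$ with $F_S\ne\varnothing$. If the nerve is a graph $G$, then by [1, Proposition 3.5] the code is convex if and only if it contains the *minimal code*
$$\{F_S: S\text{ a vertex or an edge of }G\}\cup\{\varnothing\}.$$

**Definition 2.1.** The number $\operatorname{odim}(G)$ is the embedding dimension of a minimal code with nerve $G$.

Every graph is the nerve of such a code (use one neuron for each vertex and each edge). Lemma 2.5 below shows that the choice of code does not matter.

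**Remark 2.2.** Adding non-maximal codewords to a convex code raises its embedding dimension by at most one [2, Theorem 1.3]. So every convex code with nerve $G$ has embedding dimension at most $\operatorname{odim}(G)+1$. Our lower bounds are claimed only for minimal codes.

**Example 2.3.** The following minimal code, with its maximal codewords in bold, has as its nerve $K_4$ minus an edge, which is called L20 in [1]:
$$\mathcal C_{20}=\{\mathbf{123},\mathbf{345},\mathbf{14},\mathbf{25},1,2,3,4,5,\varnothing\}.$$

### 2.2. Models of graphs

Given sets $(A_v)_{v\in V}$ and $S\subseteq V$, write $A_S=\operatorname{conv}\bigcup_{v\in S}A_v$. In particular, $A_\varnothing=\varnothing$.

**Definition 2.4.** A *model* of $G$ in $\mathbb R^d$ is a family $(A_v)_{v\in V}$ of nonempty convex open sets such that:

- **M(1):** $A_{vx}\cap A_{vy}=A_v$ for distinct neighbors $x,y$ of $v$;
- **M(2):** $A_S\cap A_T=\varnothing$ for disjoint faces $S,T$.

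The model is *strict* if its sets are bounded and the sets in M(2) have disjoint closures.

A model restricts to every subgraph, and to every affine subspace that meets all of its sets. It extends to higher dimensions by taking products with an interval.

**Lemma 2.5.** *Let $\mathcal C$ be a minimal code with nerve $G$, and let $d\ge1$. The following are equivalent: $\mathcal C$ has a convex open realization in $\mathbb R^d$; $G$ has a model in $\mathbb R^d$; $G$ has a strict model in $\mathbb R^d$.*

*Proof.* Given a realization, put $B_S=\bigcap_{i\in F_S}U_i$ for nonempty faces $S$, and $B_\varnothing=\varnothing$. For nonempty faces, $F_R\supseteq F_S$ holds exactly when $R\subseteq S$. So $B_S$ consists of the points with codeword $F_R$ for some nonempty $R\subseteq S$, and therefore
$$B_S\cap B_T=B_{S\cap T}.\tag{1}$$
Whenever convex open sets satisfy (1) and each $B_v$ is nonempty, the sets $A_v=B_v$ form a model, because $A_S\subseteq B_S$.

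Given a model, the sets $B_S=A_S$ satisfy (1). Intersect them with a large open ball. Then trim them as in [5, Section 3], keeping only those points whose closed $\varepsilon$-ball lies in the set. Both operations preserve (1), and the closure of a trimmed set lies in the original set. For small $\varepsilon$ we obtain a strict model.

Given a strict model, put $U_i=A_{\{v:\,i\in F_v\}}$. If a point lies in $A_S$ for some face $S$, then there is a least such face $R$, and the point has codeword $F_R$. Every vertex occurs as $R$. So does every edge $vw$, since the connected set $A_{vw}$ is not the union of $A_v$ and $A_w$. The empty codeword occurs by boundedness. ∎

### 2.3. Sunflowers

Condition M(1) says that the sets $A_{vx}$ form a *sunflower* with center $A_v$. Part (b) below is a form of Jeffs' sunflower theorem [4], and the proof of (a) follows the supporting-hyperplane method of [5, Section 7].

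**Lemma 2.6.** *Let $(A_v)$ be a model in $\mathbb R^d$, with $d\ge1$, and let $v\in V$.*

*(a) If $I,J\subseteq N(v)$ are disjoint, then $A_{I\cup\{v\}}\cap A_{J\cup\{v\}}=A_v$.*

*(b) A closed halfspace that meets $A_x$ for $d+1$ neighbors $x$ of $v$ also meets $A_v$.*

*Proof.* (a) Suppose that the convex open set $W=A_{I\cup\{v\}}\cap A_{J\cup\{v\}}$ is larger than $A_v$. Then it meets the boundary of $A_v$. Boundary points with a unique supporting hyperplane are dense in the boundary [13, Section 2.2], so $W$ contains such a point $b$. Let $\ell$ be an affine function with $\ell(b)=0$ and $\ell<0$ on $A_v$.

Since $\ell$ takes positive values on $W$, there are $x\in I$ and $p\in A_x$ with $\ell(p)>0$. By uniqueness of the supporting hyperplane, the ray from $p$ through $b$ enters $A_v$ after passing $b$. Hence $b\in A_{vx}$. Likewise $b\in A_{vy}$ for some $y\in J$. Now M(1) gives $b\in A_v$, a contradiction.

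(b) Suppose that the halfspace misses $A_v$. Then its boundary hyperplane contains a point of $A_{vx}$ for each of the $d+1$ neighbors $x$. By Radon's theorem in that hyperplane, these points split into two groups whose convex hulls meet. By (a), a common point lies in $A_v$, a contradiction. ∎

## 3. Results

Our main result decides realizability in $\mathbb R^d$ when no degree exceeds $d+1$.

**Theorem 3.1 (Nerves of small degree).** *Let $d\ge3$, and let $G$ have maximum degree at most $d+1$. Then $\operatorname{odim}(G)\le d$ if and only if every nonempty set $X$ of vertices of degree $d+1$ has at least $d+1$ neighbors outside $X$.*

Recall that the *degeneracy* of $G$ is the largest minimum degree of a subgraph.

**Corollary 3.2.**

1. *If $G$ has degeneracy $k$ and maximum degree $D$, then $k\le\operatorname{odim}(G)\le\max\{D,3\}$. In particular, $\operatorname{odim}(G)=k$ if $G$ is $k$-regular and $k\ge3$.*
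2. *If $2\le a\le b$ and $b\ge4$, then $\operatorname{odim}(K_{a,b})=\max\{a,b-1\}$.*

For nerves that exclude a minor, large degrees force a large dimension only through shared neighbors.

**Theorem 3.3 (Nerves that exclude a minor).** *Let $G$ have at least one edge. Then $\operatorname{odim}(G)\ge\operatorname{cn}(G)-1$. If $G$ is planar, then $\operatorname{odim}(G)\le40\operatorname{cn}(G)$. If $G$ has no $K_h$ minor, where $h\ge4$, then $\operatorname{odim}(G)\le10h^2\operatorname{cn}(G)$.*

The exact value is hard to compute, even for planar nerves.

**Theorem 3.4 (Planar realizations).** *Deciding whether $\operatorname{odim}(G)\le2$ is $\exists\mathbb R$-hard, and hence NP-hard, for planar graphs $G$ of maximum degree four.*

We prove the lower bounds in Section 3.1. The three theorems are then completed in Sections 3.2, 3.3 and 3.4.

### 3.1. Obstructions to low dimension

Radon partitions were combined with sunflowers in [7] to analyze the Fano plane code. The same combination gives a bound for all graphs.

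**Proposition 3.5 (Common neighbors).** *If $u\ne v$, then $\operatorname{odim}(G)\ge|N[u]\cap N[v]|-1$.*

*Proof.* Suppose that $G$ has a model in $\mathbb R^d$ and that $N[u]\cap N[v]$ contains $d+2$ vertices. Choose a point in each of their sets, and take a point common to the two convex hulls of a Radon partition. By Lemma 2.6(a), it lies in both $A_u$ and $A_v$. This contradicts M(2). ∎

**Example 3.6 (Example 2.3 continued).** The nerves L20 and L23 $=K_4$ of [1] have $\operatorname{cn}=4$. So their minimal codes, including $\mathcal C_{20}$, have no planar realization. By Corollary 3.2, their dimension is exactly $3$.

**Proposition 3.7 (Small cuts).** *Let $X,Y\subseteq V$ be disjoint, with $X\ne\varnothing$ and $|Y|\le d$. If every vertex of $X$ has at least $d+1$ neighbors in $X\cup Y$, then $G$ has no model in $\mathbb R^d$.*

*Proof.* We use induction on $d$. If $d=0$, then $G$ has at least two vertices, whereas $\mathbb R^0$ has no two disjoint nonempty subsets.

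Let $d\ge1$. We may assume that $V=X\cup Y$. Suppose that there is a strict model, and let $h_v(u)=\sup_{p\in A_v}u\cdot p$. The convex function $h_v$ is differentiable almost everywhere, with gradient in $\overline{A_v}$. These closures are disjoint, so no two of the functions agree on a nonempty open set. Hence the values $h_v(u)$ are pairwise distinct for all $u$ in a dense open set.

Since $|Y|\le d$, some hyperplane $H=\{p:u\cdot p=c\}$ meets $A_y$ for every $y\in Y$. This property survives small perturbations. So we may assume that the values $h_v(u)$ are distinct, and likewise the values $h_v(-u)$.

Choose $v\in X$ with $h_v(u)$ least, and suppose that $h_v(u)\le c$. We have $h_y(u)>c$ for $y\in Y$, so every neighbor $x$ of $v$ satisfies $h_x(u)>h_v(u)$. The halfspace $\{p:u\cdot p\ge h_v(u)\}$ then contradicts Lemma 2.6(b). Thus every set of the model has points with $u\cdot p>c$. By symmetry, every set also has points with $u\cdot p<c$.

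So $H$ meets all the sets, and we obtain a model in dimension $d-1$. Delete one vertex of $Y$, if $Y$ is nonempty. The hypotheses now hold with $d-1$ in place of $d$, contrary to the induction hypothesis. ∎

The next example shows that Theorem 3.3 needs some restriction on $G$, and that bounded degeneracy is not enough.

**Example 3.8.** Join $v$ to $x_1,\dots,x_n$ and $v'$ to $y_1,\dots,y_n$. For all $i,j$, add a vertex $z_{ij}$ adjacent to $x_i$ and $y_j$. This graph has degeneracy at most $2$ and $\operatorname{cn}=2$. We claim that its dimension $d$ is at least $n/3$.

We may assume that $n>d$. In a model, $A_v$ and $A_{v'}$ lie in opposite open halfspaces $H^-$ and $H^+$. By Lemma 2.6(b), if the set of a vertex lies in an open halfspace, then so do the sets of all but at most $d$ of its neighbors. So we can choose $n-d$ sets $A_{x_i}\subseteq H^-$ and $n-d$ sets $A_{y_j}\subseteq H^+$. Each corresponding $A_{z_{ij}}$ fails to lie in one of the two halfspaces. Hence $(n-d)^2\le2d(n-d)$, as claimed.

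### 3.2. Nerves of small degree

To construct models, we first place the vertices by the rubber-band method of Linial, Lovász and Wigderson [10]. We include their argument in the form we need.

**Lemma 3.9.** *Let $G$ have maximum degree at most $d+1$ and satisfy the condition in Theorem 3.1. Then there are points $p_v\in\mathbb R^d$ such that any $d+1$ or fewer are affinely independent, and each vertex of degree $d+1$ lies in the interior of the simplex spanned by its neighbors.*

*Proof.* Let $B$ be the set of vertices of degree at most $d$. Every $S\subseteq V$ with $|S|\le d+1$ is joined to $B$ by $|S|$ disjoint paths. Otherwise, by Menger's theorem, some $Y$ with $|Y|<|S|$ meets every path from $S$ to $B$. The vertices reachable from $S\setminus Y$ in $G-Y$ would then form a set $X$ violating the condition.

Take as parameters the positions $p_b$ for $b\in B$, and weights $\omega_{vx}$ for $v\notin B$ and $x\in N(v)$, subject to $\sum_x\omega_{vx}=1$. Consider the equations
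$$p_v=\sum_{x\in N(v)}\omega_{vx}\,p_x\qquad(v\notin B).$$
By the maximum principle, they have a unique solution if the weights are nonnegative and every vertex can reach $B$ along arcs of positive weight. This includes the case in which all weights are positive. The solution is a rational function of the parameters.

Fix $S$ as above, and stop each of its paths at its first vertex in $B$. Give weight $1$ to the arcs of these paths, and use positive weights at the vertices off the paths. Every vertex can still reach $B$. Each vertex of $S$ now has the same position as the end of its path, and the ends can be placed affinely independently.

So the Gram determinant that tests affine independence of $(p_v)_{v\in S}$ is a nonzero rational function. Generic positions and generic positive weights work for all $S$ at once. ∎

*Proof of Theorem 3.1.* Necessity follows from Proposition 3.7, with $Y$ the set of outside neighbors of $X$.

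For sufficiency, take the points of Lemma 3.9 and fix $v$. The vectors $p_x-p_v$, for $x\in N(v)$, are among the vertices $e_0,\dots,e_d$ of a simplex with $0$ in its interior. For $\deg v=d+1$ this is given. Otherwise the vectors are linearly independent, and we extend them to a basis and add the negative of the sum of that basis.

Let $\ell_j$ be the linear function with $\ell_j(e_i)=-1$ for all $i\ne j$, and put
$$A_v=\{p:\ell_j(p-p_v)<\varepsilon\text{ for }j=0,\dots,d\}.$$
This is the interior of $p_v-\varepsilon\operatorname{conv}\{e_0,\dots,e_d\}$, which shrinks to $p_v$ as $\varepsilon\to0$. Use the same small $\varepsilon$ at every vertex.

If $p_x-p_v=e_i$, then $A_x$ satisfies all the inequalities defining $A_v$ except the $i$-th, and hence so does $A_{vx}$. This proves M(1). Two disjoint faces involve at most $4\le d+1$ of the points, which are affinely independent. So M(2) also holds for small $\varepsilon$. ∎

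*Proof of Corollary 3.2.* For (1), apply Proposition 3.7 with $Y=\varnothing$, and Theorem 3.1 with $d=\max\{D,3\}$. In (2), the case $a=b$ follows from (1). If $a<b$, then Proposition 3.5 gives the lower bound $b-1$. Every nonempty set of vertices of degree $b$ has $b$ outside neighbors, so Theorem 3.1 applies with $d=b-1$. ∎

**Example 3.10.** The code $\mathcal T_n$ of [5] consists of $\{1,3,\dots,2n-1\}$, $\{2,4,\dots,2n\}$, the pairs $\{2i-1,2i\}$, all singletons, and $\varnothing$. For $n\ge2$ it is a minimal code with nerve $K_{2,n}$. Its embedding dimension is therefore $n-1$ for all $n\ge4$.

### 3.3. Nerves that exclude a minor

Fix a linear order on $V$. The *parent* of a vertex is its earliest neighbor, provided that this neighbor precedes it. The *children* of $v$ are the vertices with parent $v$, and all other neighbors of $v$ are *old*. Thus an old neighbor of $v$ either precedes $v$ or has a parent that precedes $v$. We show that only old neighbors cost dimensions.

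**Proposition 3.11.** *Let $k\ge4$. If every vertex has at most $k$ old neighbors, then $\operatorname{odim}(G)\le4k$.*

We build the sets one at a time, at rapidly decreasing scales, near the moment curve. The children of $v$ form a tight cluster on the curve, next to $A_v$. (Cyclic polytopes are used for *closed* realizations in [5, Section 4]. Here the difficulty is to obtain M(1) with open sets.)

**Notation.** Put $d=4k$. Identify $\mathbb R^d$ with the set of linear functionals $z$ on real polynomials in $t$ of degree at most $d$ that satisfy $z(1)=1$. Let $\gamma(a)$ be evaluation at $a$. Any $d+1$ distinct points $\gamma(a)$ are affinely independent.

Call $z$ *positive* if $z(f)>0$ for every nonzero $f$ that is nonnegative on $[0,1]$. Positive points form an open set. Let $Q_j$ be the compact set of products of at most $j$ factors $(t-a)^2$ with $a\in[0,1]$, including the empty product. Its members take values in $[0,1]$ on $[0,1]$.

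**The requirements.** There is one step for each vertex, in order, and step $v$ defines $A_v$. The vertices also receive distinct *centers* $t_x\in(0,1)$. Those without a parent receive arbitrary centers at the start, and the others receive them at their parent's step. Write $s_x=(t-t_x)^2$.

Before step $v$, define
$$c_v=\min\big(\{1\}\cup\{z(q):q\in Q_{2k},\ z\in\overline{A_x},\ x<v\}\big).$$
These numbers are nonincreasing in $v$. Let $W_v$ consist of the polynomials $q$ and $q\,s_y^k$, where $q\in Q_{k-1}$ and $y\ne v$ already has a center. Step $v$ will ensure the following.

- **R(1):** $\overline{A_v}$ is compact and consists of positive points.
- **R(2):** $z(s_vg)\le(c_v/2k)^k\,z(g)$ for all $z\in\overline{A_v}$ and $g\in W_v$.

Requirement R(1) for the earlier vertices guarantees that $c_v>0$.

Between steps, call $x$ *finished* if $A_x$ has been defined. Put $Z_x=\overline{A_x}$ if $x$ is finished, and $Z_x=\{\gamma(t_x)\}$ if $x$ has a center but is unfinished. Every point of $Z_x$ respects inequalities between polynomials on $[0,1]$.

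**Lemma 3.12 (Partition of unity).** *Suppose that the finished vertices satisfy R(1) and R(2). Let $x_1<\dots<x_r$ have centers, where $1\le r\le k$. Let $w$ be $1$ or some $s_y^k$, and suppose that $wQ_{k-1}\subseteq W_{x_j}$ for every finished $x_j$ with $j\ge2$. Then there are polynomials $\lambda_1,\dots,\lambda_r$ of degree at most $2r-2$, with sum $1$, such that*
$$z(w\lambda_j)\le0\qquad\text{whenever }z\in Z_{x_i}\text{ and }i\ne j.$$

*Proof.* We use induction on $r$ to prove two further properties as well:

- $z(wq\lambda_j)\le0$ for all $q\in Q_{k-r}$, all $i\ne j$ and all $z\in Z_{x_i}$;
- if $x_r$ is finished, then $|\lambda_j|\le(2k/c_{x_r})^{r-1}$ on $[0,1]$.

For $r=1$, take $\lambda_1=1$. For $r\ge2$, let $\lambda_1,\dots,\lambda_{r-1}$ be the polynomials for $x_1,\dots,x_{r-1}$. Put $s=s_{x_r}$ and
$$\lambda'_j=Ms\lambda_j-1\quad(j<r),\qquad\lambda'_r=r-Ms,$$
where $M>0$ is chosen below. These polynomials have sum $1$. Let $g=wq$ with $q\in Q_{k-r}$. All polynomials evaluated below have degree at most $4k$.

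For distinct $i,j<r$ and $z\in Z_{x_i}$, the induction hypothesis applied to $qs$ gives $z(g\lambda'_j)\le0$. It remains to arrange that
$$r\,z(g)\le M\,z(gs)\qquad(z\in Z_{x_i},\ i<r),\tag{2}$$
$$M\,z(gs\lambda_j)\le z(g)\qquad(z\in Z_{x_r},\ j<r).\tag{3}$$

**Case 1:** $x_r$ is finished. Put $c=c_{x_r}$ and $M=k/c$. In (2) we have $z(g)\le1$ and $z(gs)\ge c$, so (2) holds. By induction, $|\lambda_j|\le(2k/c)^{r-2}$ on $[0,1]$. Hence $M|\lambda_j|\le(2k/c)^k$, and R(2) gives (3). Also $|\lambda'_j|\le(2k/c)^{r-1}$ for all $j\le r$.

**Case 2:** $x_r$ is unfinished. Then the left side of (3) is zero. In (2), if $x_i$ is finished, then $z(g)\le1$ and $z(gs)$ has a positive lower bound by compactness. Otherwise $z(gs)=s(t_{x_i})z(g)$, with $s(t_{x_i})>0$. So (2) holds for large $M$. ∎

*Proof of Proposition 3.11.* We describe step $v$. The old neighbors $x_1<\dots<x_r$ of $v$ already have centers, as does $v$.

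Fix a finite set $T\subset(0,1]$ with at least $d+2$ elements, and at least as many elements as $v$ has children. For small $\varepsilon>0$, the set $T_\varepsilon=t_v+\varepsilon T$ lies in $(0,1)$ and avoids all existing centers. The children of $v$ receive distinct centers in $T_\varepsilon$.

The *pieces* are the singletons $\{\gamma(a)\}$ for $a\in T_\varepsilon$, together with the *old pieces* $Z_{x_1},\dots,Z_{x_r}$. For each piece $P$, let $K_P$ be the convex hull of the other pieces, and put
$$K=\bigcap_PK_P.$$
This set is compact. It is nonempty by Radon's theorem applied to $\gamma(T_\varepsilon)$. By a *representation* of $z$ we mean an expression of $z$ as a convex combination of points of pieces. The constants below do not depend on $\varepsilon$ or on $z\in K$.

**Claim 1.** *Every $z\in K$ is positive.*

Suppose that $z(f)=0$, where $f\ne0$ is nonnegative on $[0,1]$. By R(1), a representation of $z$ can use only points $\gamma(a)$ with $f(a)=0$. There are at most $d$ such points, and they are affinely independent. So the representation is unique. But for each piece, some representation avoids it. This is a contradiction.

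**Claim 2.** *In every representation of $z\in K$, the old pieces have total weight $O(\varepsilon^{2k})$. In particular, $K$ shrinks to $\gamma(t_v)$ as $\varepsilon\to0$.*

Assume that $r\ge1$, and put $w=s_v^k$. If some $x_j$ with $j\ge2$ is finished, then $x_1$ is the parent of $v$, so $v$ received its center before step $x_j$. Thus Lemma 3.12 applies, and gives polynomials $\lambda_j$ that do not depend on $\varepsilon$.

A representation avoiding $Z_{x_j}$ shows that
$$z(w\lambda_j)\le\max_{T_\varepsilon}|w\lambda_j|=O(\varepsilon^{2k}).$$
Summing over $j$ gives $z(w)=O(\varepsilon^{2k})$. The points of the old pieces take values on $w$ that are bounded below by a positive constant, and the claim follows.

**Claim 3.** *There is $c'>0$ such that $z(q)\ge c'\varepsilon^{2k-2}$ for all $q\in Q_{k-1}$, all small $\varepsilon$, and all $z\in K$.*

Put $\theta=(t-t_v)/\varepsilon$. Define $\hat z\in\mathbb R^{2k-2}$ by $\hat z(f)=z(f(\theta))$ for $\deg f\le2k-2$, and let $\hat\gamma$ denote evaluation in this smaller space. By Claim 2, the old pieces contribute $O(\varepsilon^2)$ to $z(\theta^j)$ for $0\le j\le2k-2$. So $\hat z$ lies within $O(\varepsilon^2)$ of $\operatorname{conv}\hat\gamma(T\setminus\{a\})$ for every $a\in T$.

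By compactness, $\hat z$ approaches the intersection of these hulls as $\varepsilon\to0$, uniformly in $z$. That intersection consists of positive points, by the argument of Claim 1. Hence there is $c'>0$ such that, for small $\varepsilon$, we have $\hat z(f)\ge c'\|f\|$ for all nonnegative $f$ of degree at most $2k-2$. Here $\|f\|$ is the largest absolute value of a coefficient. As a polynomial in $\theta$, each $q\in Q_{k-1}$ is nonnegative and has leading coefficient at least $\varepsilon^{2k-2}$. This proves the claim.

**Defining $A_v$.** Split a representation of $z\in K$ as $z=\mu+\nu$, where $\mu$ comes from $T_\varepsilon$ and $\nu$ from the old pieces. Each factor $s_y^k$ occurring in $W_v$ is bounded below on $T_\varepsilon$ by a positive constant. So Claims 2 and 3 give $c''>0$ with $\mu(g)\ge c''\varepsilon^{2k-2}$ for all $g\in W_v$ and small $\varepsilon$. Therefore
$$z(s_vg)\le\varepsilon^2\mu(g)+O(\varepsilon^{2k})\le O(\varepsilon^2)\,z(g),$$
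uniformly in $g$. For small $\varepsilon$, the inequalities of R(2) thus hold strictly on $K$.

Let $K_P^\delta$ be the open $\delta$-neighborhood of $K_P$, and set
$$A_v=\bigcap_PK_P^{\delta_v}.$$
The closure of this set shrinks to $K$ as $\delta_v\to0$. Since $K$ and $W_v$ are compact, R(1) and R(2) hold for small $\delta_v>0$. By Claim 2, we can also choose $\varepsilon$, and then $\delta_v$, so that
$$A_v\text{ lies in the open }\delta_u\text{-ball about }\gamma(t_v)\text{ for every }u<v.\tag{4}$$
This completes step $v$.

**The sets form a model.** Each neighbor $x$ of $v$ had its own piece $P_x$ at step $v$. The final set $A_x$ lies in the open $\delta_v$-neighborhood of $P_x$: this is clear for $x<v$, and follows from (4) for $x>v$. Hence $A_{vx}\subseteq K_P^{\delta_v}$ for every piece $P\ne P_x$, which gives M(1).

For M(2), let $S$ and $S'$ be disjoint nonempty faces. After the last step, apply Lemma 3.12 with $w=1$ to their at most $4\le k$ vertices. Each of these vertices is absent from $S$ or from $S'$. So a point $z\in A_S\cap A_{S'}$ would satisfy $z(\lambda_j)\le0$ for all $j$, whereas $\sum_jz(\lambda_j)=1$. ∎

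*Proof of Theorem 3.3.* The lower bound is Proposition 3.5.

Given an order, let $R(v)$ be the set of $u<v$ that are adjacent to $v$ or share with $v$ a neighbor $x>v$. The *2-coloring number* $\operatorname{col}_2(G)$ is the minimum over all orders of $1+\max_v|R(v)|$. Van den Heuvel *et al.* proved that $\operatorname{col}_2(G)\le11$ for planar $G$, and that $\operatorname{col}_2(G)\le5\binom{h-1}2$ if $G$ has no $K_h$ minor [3, Theorem 1.5 and Corollary 1.3].

Every old neighbor of $v$ lies in $N[u]\cap N[v]$ for some $u\in R(v)$. So Proposition 3.11 applies with $k=10\operatorname{cn}(G)$ in the first case, and with $k=5\binom{h-1}2\operatorname{cn}(G)$ in the second. ∎

### 3.4. Realizations in the plane

A *simple pseudoline arrangement* is a family of unbounded $x$-monotone curves in the plane in which every two meet exactly once and cross there, and no three meet. By Mnëv's theorem [12] (see [11]), it is $\exists\mathbb R$-hard to decide whether such an arrangement is *stretchable*, that is, combinatorially equivalent to an arrangement of lines. Kunin *et al.* [8] used this theorem to show that recognizing convex codes is hard. By contrast, all the codes below are convex in $\mathbb R^4$.

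For stretchability, it suffices to find oriented lines with the prescribed order of crossings along each line. Indeed, for any three of the curves, these orders and the sign of one crossing determine the signs of the other two. So the orders determine the arrangement up to reflection.

*Proof of Theorem 3.4.* Given an arrangement of $n\ge3$ pseudolines, surround all crossings by a simple closed curve that meets each pseudoline twice. This curve and the arcs inside it form a plane graph. That graph is 3-connected, because it is 2-connected, has minimum degree $3$, and any two of its regions meet in at most a vertex or an edge.

Subdivide each edge of the closed curve once, and call the result $G$. It is planar, has maximum degree $4$, and has size $O(n^2)$. By Whitney's theorem, the cyclic order of the edges at each vertex is the same, up to reversal, in all plane embeddings of $G$. We show that $G$ has a planar model if and only if the arrangement is stretchable.

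Suppose first that the pseudolines are lines. Take a large circle, and use as the closed curve the polygon formed by its tangents at the $2n$ points where the lines meet it. The corners of the polygon serve as the subdivision vertices. Each vertex $v$ then lies on exactly two maximal segments of the drawing. Thicken the lines of all these segments to open strips of width $\varepsilon$, and let $A_v$ be the intersection of the two strips at $v$. For distinct neighbors $x,y$ of $v$, the set $A_{vx}\cap A_{vy}$ lies in both strips, which gives M(1). Condition M(2) holds for small $\varepsilon$.

Conversely, take a strict model in the plane. By M(2), every choice of points $p_v\in A_v$ gives a straight-line plane embedding of $G$. Let $v$ be a crossing, with neighbors $a,a'$ on one pseudoline and $b,b'$ on the other.

By Lemma 2.6(a), a Radon point of $p_a,p_{a'},p_b,p_{b'}$ lies in $A_v$. It is therefore none of these four points, and so the Radon partition consists of two pairs. Choosing this point as $p_v$ shows that paired neighbors are opposite in the cyclic order at $v$. Hence $[p_a,p_{a'}]$ and $[p_b,p_{b'}]$ meet in $A_v$. By compactness,
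$$[p_a,p_{a'}]\cap[p_b,p_{b'}]\cap\overline{A_v}\ne\varnothing\tag{5}$$
for all choices of the four points in the closures of their sets.

For each pseudoline, with vertices $v_0,\dots,v_n$ in order, choose $q_i\in\overline{A_{v_i}}$ to minimize the length of the polygonal path $q_0q_1\cdots q_n$. By (5) and minimality, $q_i\in[q_{i-1},q_{i+1}]$ for $0<i<n$. The points $q_i$ are distinct, so they lie in order on a line.

If two pseudolines cross at $v$, then by (5) their lines meet in $\overline{A_v}$. These lines are distinct. Otherwise one line would meet $\overline{A_v}$ and the closed sets of all four neighbors. Two neighbors $x,y$ would then occur on the same side of $\overline{A_v}$. If $x$ is the nearer, then $\overline{A_x}$ meets $\overline{A_{vy}}$, contrary to strictness.

Along each line, the sets $\overline{A_{v_i}}$ cut out disjoint intervals in the prescribed order. So the crossings are distinct and occur in that order, and the arrangement is stretchable. ∎

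## 4. Discussion

We have answered Question 1.1 in two settings. When $d\ge3$ and the degrees are at most $d+1$, small cuts are the only obstruction to realizing a minimal code in $\mathbb R^d$. For fixed $d$ this can be tested in polynomial time, by deleting each set of at most $d$ vertices and inspecting the components. When the nerve excludes a fixed minor, shared neighbors determine the dimension up to a constant factor. Both obstructions depend on openness: a generic straight-line drawing of $G$ in $\mathbb R^3$ realizes any of these minimal codes by closed convex sets.

We do not have a formula for all graphs. Theorem 3.4 makes an efficiently computable one unlikely, and Example 3.8 shows that even an approximate one must involve more than degeneracy and shared neighbors. We also do not know whether, for each fixed $d\ge3$, deciding $\operatorname{odim}(G)\le d$ becomes hard at maximum degree $d+2$, the first case beyond Theorem 3.1. Finally, it would be interesting to extend the upper bounds to max-intersection-complete codes whose nerves contain triangles.
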